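# MINISUM MULTIFACILITY LOCATION WITH MIXED GAUGES: A DICHOTOMY BETWEEN NETWORK FLOWS AND GENERAL LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We classify all families of gauges on $\mathbb R^n$ according to the difficulty of the minisum multifacility location problem. If the extreme points of the unit balls lie on $n$ lines through the origin, the problem splits into $n$ network flow problems. For every other family, solving it to high accuracy is as hard as solving a general bounded linear program to high accuracy. The reduction takes nearly linear time, in real arithmetic with finitely many constants depending on the family. A similar result holds for testing the optimality of a given placement.

In the plane the reduction is exact: for each of these hard families, every rational polytope is affinely isomorphic to a set of optimal placements. With the Euclidean norm and any three noncollinear existing facilities, every real polytope occurs.

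We also obtain hardness results for convex clustering in the plane and for two-channel total variation denoising on a grid.

*Key words*: Location problems, multifacility location, mixed gauges, elementary convex sets, linear programming, universality.

## 1. Introduction

The minisum multifacility problem asks for the positions of several new facilities, linked to one another and to given points, which minimize the weighted length of the links. With one new facility it is the Fermat-Weber problem.

Michelot and Lefebvre [18] studied the latter with a different gauge on each link. They observed that most available methods were tied to a particular gauge, and gave one primal-dual method for all gauges. They recovered the whole optimal set from a dual solution, and named the multifacility problem as a next step. For that problem, what is known still depends on the gauge:

- with the $l^1$-norm it reduces to network flows [3, 20], which are now solved in almost linear time [2] and in nearly linear expected time [17].
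- with other polyhedral gauges it is written as a linear program [24].
- with the Euclidean norm there are fixed point, Newton-type and interior point methods [19, 4, 25]. One new facility can be located to high accuracy in nearly linear time [5], but no such bound is known for a general network.
- when facilities coincide, the optimality conditions contain undetermined multipliers, and checking them is a problem in itself [16, 21].

We determine exactly which gauges, and which mixtures of gauges, avoid the difficulty of general linear programming. Call a family of gauges on $\mathbb R^n$ *separable* if the extreme points of all its unit balls lie on $n$ lines through the origin. This is the classical flow case. For every other family we reduce bounded linear programming, in nearly linear time and with a polynomial loss of accuracy, to the location problem (Theorem 5.1) and to its optimality test (Theorem 5.2). In the plane, every rational polytope is moreover an optimal set (Theorem 4.1).

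The hard families include each $l^p$-norm with $1<p<+\infty$ and $n\ge2$, and the $l^\infty$-norm for $n\ge3$. They also include the mixture of $l^1$ and $l^\infty$ in the plane, although each of these two norms is separable there.

The closest earlier results concern particular polyhedral problems. Itai [13] reduced linear programming to directed two-commodity flow, and Ding, Kyng and Zhang [8] made the reduction nearly linear and stable under errors. De Loera and Onn [7] represented every rational polytope as a three-way transportation polytope. Průša and Werner [22] reduced linear programming to the relaxation of the Potts labeling problem, which for three labels is essentially a planar location problem with a hexagonal norm. Kyng and Zhang [15] proved hardness of the linear equations arising in interior point methods for total variation, a result about one class of methods. Here the gauges are arbitrary, and the planar representation is exact even for strictly convex ones.

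The material is arranged in the following way:

- Section 2 states the problem and its optimality conditions, and settles the separable case.
- Section 3 expresses a linear system by conditions on the directions of links.
- Section 4 proves the universality theorem in the plane.
- Section 5 contains the hardness theorems.
- Section 6 indicates their limits.

## 2. Problem description and separable families

A gauge $\gamma$ is the Minkowski functional of a compact convex set $B\subset\mathbb R^n$ with $0$ in its interior. We write $\gamma^0$ and $B^0$ for the polar gauge and its unit ball, and $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean scalar product and norm.

Fix a nonempty family $\Gamma$ of gauges. An instance of the multifacility problem (MF) is a finite directed multigraph whose vertices are new facilities or existing facilities, the latter having fixed positions. Each link $e$, from $v$ to $w$, has a weight $\omega_e>0$ and a gauge $\gamma_e\in\Gamma$. With $y_e=x_w-x_v$, the problem is to

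$$\text{Minimize}\quad f(x)=\sum_e\omega_e\gamma_e(y_e)$$

over the positions of the new facilities. Each new facility is assumed to be connected to an existing one, so the set $M$ of optimal placements is nonempty and compact.

Using the reversed gauge $y\mapsto\gamma(-y)$ amounts to reversing a link. We may therefore assume that $\Gamma$ is closed under reversal.

A family $p=(p_e)$ is *dual feasible* if $p_e\in B_e^0$ for all $e$ and the vector flow $(\omega_ep_e)$ is conserved at each new facility. In that case $m(p)=\sum_e\omega_e(p_e,y_e)$ does not depend on $x$, and

$$f(x)=m(p)+\sum_e\omega_e\delta_e(x),\qquad \delta_e(x)=\gamma_e(y_e)-(p_e,y_e)\ge0. \tag{2.1}$$

We call $\delta_e$ the *defect* of the link. Let $\mathscr C_p$ be the set of placements at which all defects vanish. It is the multifacility analogue of the elementary convex sets used in [18]. The sum rule for subdifferentials and (2.1) give the following known conditions (see [16]).

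**Theorem 2.1.** *A placement is optimal if and only if it belongs to $\mathscr C_p$ for some dual feasible $p$. For any dual feasible $p$, either $\mathscr C_p=M$ and $\min f=m(p)$, or $\mathscr C_p=\emptyset$ and $\min f>m(p)$.*

The first assertion below is classical [3, 20].

**Theorem 2.2.** *If $\Gamma$ is separable, MF splits into the duals of $n$ minimum cost flow problems. An optimal set of dimension $d$ then has at most $d(d+1)$ facets; in particular it is never a heptagon.*

**Proof.** The $n$ lines span $\mathbb R^n$, so we may take them as axes. Each unit ball is the convex hull of $n$ segments on the axes, whence

$$\gamma(y)=\sum_l\max(\alpha_ly_l,-\beta_ly_l),\qquad\alpha_l,\beta_l>0.$$

The coordinates decouple. In each of them, maximizing $m(p)$ is a scalar flow problem with upper and lower bounds and a linear objective.

The set $M=\mathscr C_p$ is defined by sign conditions on the coordinates of the $y_e$. These are bounds on single variables or on differences of two variables. After eliminating variables by the bounds which are tight on all of $M$, we have $d$ free variables subject to bounds of the same kinds. At most $2d+d(d-1)$ of these are irredundant. ∎

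A similar heptagon obstruction is known for tropical maps to a target of rank one [6].

## 3. Linear systems and directions of links

From now on $\Gamma$ is not separable, so $n\ge2$. Constants $C$ and $O(\cdot)$ depend only on $\Gamma$. We count real arithmetic operations, and regard the finitely many constants chosen from $\Gamma$ as given.

### 3.1. Additive systems

Consider a system with integer data and no zero row,

$$Az\le b,\qquad z\in[0,1]^d. \tag{3.1}$$

Let $N$ be $d$ plus the number of nonzero entries of $(A,b)$. Let $U\ge2$ exceed the $l^1$-norm of every row of $(A,b)$, and put

$$k=\lceil\log_2U\rceil,\qquad L=Nk.$$

For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a point of $[0,1]^d$ violating no inequality by more than $\varepsilon$. The task is to find an $\varepsilon$-solution or to establish that there is no exact solution. A linear program with a known bound on its variables reduces to this task by scaling and bisection.

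**Definition 3.1.** A problem is *LP-hard* if this task reduces, in $O(L)$ operations, to one instance with $O(L)$ links whose data and inverse additive accuracy are bounded by a polynomial in $NU/\varepsilon$.

Suppose that an LP-hard problem with $K$ links can be solved in time $K^\alpha$, $\alpha\ge1$, up to factors polylogarithmic in the size, the data and the inverse accuracy. Then (3.1) can be solved in time $N^\alpha\log^{O(1)}(NU/\varepsilon)$.

An *additive system* has variables in $[0,1]$, one of which is fixed at $1$, and equations $s+s'=s''$. The three variables in an equation need not be distinct. The following normal form is standard in substance (compare [13, 7]).

**Lemma 3.1.** *One can construct in time $O(L)$ an additive system of size $O(L)$, containing the variables $z$, whose solution set projects bijectively onto that of* (3.1). *If values in $[0,1]$ satisfy its equations within $\eta$, then $z$ violates* (3.1) *by $O(UL\eta)$.*

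**Proof.** Treat $-b$ as the column of coefficients of the variable fixed at $1$. For each nonzero coefficient $c$, of a variable $z_j$ say, introduce $h_1,\dots,h_k$ with

$$h_1+h_1=z_j,\qquad h_{l+1}+h_{l+1}=h_l.$$

Then $2^{-k}|c|z_j$ is a sum of distinct $h_l$. In each row, accumulate the terms with positive coefficients in one running sum and those with negative coefficients in another. Start each sum from a variable $o$ with $o+o=o$. Finally, require that the first sum plus a slack variable equal the second.

All new variables are determined by $z$, and they lie in $[0,1]$ exactly when $z$ solves (3.1). With errors $\eta$, we have $|h_l-2^{-l}z_j|\le\eta$. Each row involves $O(L)$ additions and has been divided by $2^k<2U$, which gives the estimate. ∎

**Remark 3.1.** If equations $s'=\lambda s$ with $0<\lambda<1$ are also allowed, the same construction represents a system with real data by $O(N)$ equations. One takes $\lambda=|c|/U$.

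### 3.2. The choice of directions

**Lemma 3.2.** *There are gauges $\gamma_i\in\Gamma$ and vectors $u_i,p_i$, for $0\le i\le n$, with $\gamma_i^0(p_i)=1$ and $(p_i,u_i)=\gamma_i(u_i)$, such that:*

(i) *$u_1,\dots,u_n$ is a basis, $u_0=u_1+\dots+u_r$ for some $r\ge2$, and no two of the $p_i$ are proportional;*

(ii) *$0\le\gamma_i^0(p_i+h)-1-(h,u_i)/\gamma_i(u_i)\le C|h|^2$ for all $h$;*

(iii) *$\operatorname{dist}(y,\mathbb R_+u_i)^2\le C|y|\,\big(\gamma_i(y)-(p_i,y)\big)$ for all $y$.*

*There are also a gauge $\gamma\in\Gamma$ and a finite set $Z$ of points where it is differentiable, whose gradients $g_\zeta$ positively span $\mathbb R^n$ and satisfy*

(iv) *$\gamma(\zeta+h)\le(g_\zeta,\zeta+h)+C|h|^2$ for all $\zeta\in Z$ and all $h$.*

*For polyhedral gauges, the terms $C|h|^2$ in* (ii) *and* (iv) *can be omitted when $h$ is small.*

**Proof.** By Alexandrov's theorem [9, Section 6.4], a finite convex function has a second order expansion almost everywhere. Call such points regular. A gauge is Lipschitz, so at a regular point it exceeds its linearization by at most a constant times $|h|^2$, for all $h$.

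An exposed point of a unit ball $B$ is the gradient of $\gamma^0$ at some point. By upper semicontinuity of the subdifferential, it is a limit of gradients at regular points, and these points may be taken outside any given null set. The same is true of every extreme point, because extreme points are limits of exposed points [23, Theorem 18.6].

Since $\Gamma$ is not separable, the extreme points of its unit balls include a basis and a further vector proportional to no member of that basis. These conditions survive small perturbations. We can thus satisfy them with $u_i=\nabla\gamma_i^0(p_i)$, where the $p_i$ are regular, pairwise nonproportional, and normalized by $\gamma_i^0(p_i)=1$. Then $\gamma_i(u_i)=(p_i,u_i)=1$, and (ii) holds.

If $\gamma_i(y)=1$, then (ii) gives $(p_i+h,y)\le1+(h,u_i)+C|h|^2$. Taking $h=(y-u_i)/(2C)$, we get

$$|y-u_i|^2\le4C\,\big(1-(p_i,y)\big).$$

Property (iii) follows by homogeneity. To obtain (i), renumber the basis, rescale its vectors, and where necessary replace $(u_i,p_i)$ by $(-u_i,-p_i)$ and $\gamma_i$ by its reverse.

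For the last part, take any $\gamma\in\Gamma$. The origin is interior to the convex hull of finitely many extreme points of $B^0$. Approximate these by gradients of $\gamma$ at regular points. Finally, a polyhedral gauge is linear near each point where it is differentiable. ∎

An *$i$-link* is a link with gauge $\gamma_i$ and dual vector $p_i$. Its defect vanishes exactly when $y_e$ lies on the ray $\mathbb R_+u_i$.

### 3.3. The core network

We associate a network with an additive system, using a form of von Staudt's construction of a sum by parallels.

The existing facilities are $O=0$ and $E=u_1$. For each variable $s$ there is a new facility $X_s$, with $1$-links from $O$ to $X_s$ and from $X_s$ to $E$. The variable fixed at $1$ is represented by $E$ itself.

A *bridge* from $X$ to $X'$ consists of new facilities $Y_2,\dots,Y_r$, a $0$-link from $X$ to $Y_r$, and an $l$-link from $Y_{l-1}$ to $Y_l$ for $2\le l\le r$, where $Y_1=X'$. Its *apex* is $Y_r$. For each equation $s+s'=s''$ we add:

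- a bridge from $X_s$ to $X_{s''}$, with apex $Y$;
- a bridge from $O$ to $X_{s'}$, with apex $Y'$;
- a $1$-link from $Y'$ to $Y$.

**Lemma 3.3.** (i) *The placements with zero defects are in affine bijection with the solutions of the additive system, with $X_s=su_1$. All their positions are $O(1)$.*

(ii) *If every link vector is within $\theta$ of its ray, the values obtained by projecting the $X_s$ onto $[O,E]$ satisfy the equations within $O(\theta)$.*

(iii) *If every defect is at most $\eta\le1$, then* (ii) *applies with $\theta=O(\sqrt\eta)$.*

**Proof.** With zero defects, the two links of $X_s$ give $X_s=su_1$ with $0\le s\le1$. In a bridge from $su_1$ to $s''u_1$, write the link vectors as $tu_0$ and $t_lu_l$. Then

$$tu_0-\sum_{l=2}^rt_lu_l=(s''-s)u_1,$$

so $t=t_2=\dots=t_r=s''-s$. Thus both bridges of an equation are determined, and

$$Y-Y'=su_1+(s''-s-s')u_0.$$

This vector lies on $\mathbb R_+u_1$ exactly when the equation holds. In that case all the coefficients $t,t_l$ are nonnegative. This proves (i).

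Under the hypothesis of (ii), the same relations hold with errors $O(\theta)$, since each involves a bounded number of links. This proves (ii), and shows that every link has length $O(1+\theta)$.

For (iii), let $\theta$ be the largest distance from a link vector to its ray. Lemma 3.2(iii) gives $\theta^2\le C(1+\theta)\eta$, so $\theta=O(\sqrt\eta)$. ∎

The dual vectors of the core network do not form a conserved flow, so Theorem 2.1 does not yet apply.

## 4. Universality in the plane

In this section $n=2$, so $u_0=u_1+u_2$. We must restore conservation without losing any solution. Links to existing facilities do not suffice: for a strictly convex gauge, such a link confines its other end to a fixed line.

We shall instead make each link part of a balanced hexagon whose sides can move parallel to themselves. In the Euclidean case this is the familiar motion of a hexagon in a honeycomb [14].

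Since the $p_i$ are pairwise nonproportional, there are $c_i>0$ and $\sigma_i=\pm1$ such that

$$\sigma_0c_0p_0+\sigma_1c_1p_1+\sigma_2c_2p_2=0. \tag{4.1}$$

Give every $i$-link the weight $c_i$. Put $v_i=\sigma_iu_i$ and $(w_0,w_1,w_2)=(-u_0,u_1,u_2)$, with indices read modulo $3$. Thus $w_i=\pm v_i$ and $w_0+w_1+w_2=0$.

Starting from any point $h_0$, define

$$h_{j+1}=h_j+4(-1)^jv_j,\qquad b_j=h_j+4(-1)^jv_{j+1}.$$

Steps $j$ and $j+3$ cancel, so $h_6=h_0$. A *frame* has six new facilities $H_j$ and the six existing facilities $b_j$, indexed modulo $6$. Its *sides* are $j$-links between $H_j$ and $H_{j+1}$. Its *legs* are $(j+1)$-links between $H_j$ and $b_j$. Each link is oriented so that its defect is zero when $H_j=h_j$ for all $j$. The hexagon may intersect itself.

**Lemma 4.1.** *The flow is conserved at every $H_j$. The placements of a frame with zero defects are exactly*

$$H_j=h_j+t(-1)^jw_{j+1},\qquad |t|\le4. \tag{4.2}$$

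**Proof.** An $i$-link which leaves a facility in the direction $\pm v_i$ contributes $\pm\sigma_ic_ip_i$ to its net outflow. The three links at $H_j$ leave in the directions $(-1)^jv_0$, $(-1)^jv_1$, $(-1)^jv_2$. Conservation is therefore (4.1).

For the placement (4.2),

$$H_{j+1}-H_j=(-1)^j(4v_j+tw_j),\qquad b_j-H_j=(-1)^j(4v_{j+1}-tw_{j+1}).$$

These vectors all lie on the required rays if and only if $|t|\le4$.

Conversely, suppose that the defects vanish. The leg of $H_0$ forces $H_0$ to have the form (4.2) for some $t$. Each $H_{j+1}$ is then determined by $H_j$, as the intersection of two lines with the independent directions $v_j$ and $v_{j+2}$. Hence (4.2) holds for all $j$. ∎

For $i=0,1,2$, an *$i$-frame* is a frame positioned so that $h_i=-2(-1)^iv_i$. Let

$$Q=\{\alpha u_1+\beta u_2:\ 0\le\alpha,\beta\le1\}.$$

**Lemma 4.2.** *Let $x,y\in Q$ with $y-x\in\mathbb R_+u_i$. Exactly one placement* (4.2) *of an $i$-frame has $x$ and $y$ on the side $H_iH_{i+1}$. Its parameter $t$ is a linear function of $x$.*

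**Proof.** The side consists of the points

$$(-1)^i(tw_{i+1}+\tau v_i),\qquad -2\le\tau\le2\pm t,$$

where the sign is given by $w_i=\pm v_i$. The coordinates of a point of $Q$ with respect to any two of $u_0,u_1,u_2$ have absolute value at most $1$. Hence $x$ and $y$ have unique expressions of this form, with the same $t$, and with $|t|\le1$ and $|\tau|\le1$. ∎

**Theorem 4.1.** *Let $\Gamma$ be a nonseparable family of gauges on $\mathbb R^2$. There are three weights and at most twenty existing facilities, depending only on $\Gamma$, with the following property. From any system* (3.1) *one can construct, in time $O(L)$, an instance of MF using these data and $O(L)$ links, together with a dual feasible $p$, such that:*

(1) *if* (3.1) *is solvable, then $\min f=m(p)$ and $M$ is affinely isomorphic to its solution set;*

(2) *otherwise $\min f>m(p)$.*

*In particular, every nonempty rational polytope is affinely isomorphic to an optimal set.*

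**Proof.** Form the core network of the additive system of Lemma 3.1. For each of its $i$-links, from $X$ to $X'$ say, take a separate $i$-frame. Replace the side between $H_i$ and $H_{i+1}$ by three consecutive $i$-links: one from the tail of that side to $X$, the core link itself, and one from $X'$ to the head of that side.

The flow $c_ip_i$ now passes through $X$ and $X'$. By Lemma 4.1 it is also conserved at the vertices of each frame, so $p$ is dual feasible. All $i$-frames share the same six existing facilities. Together with $O$ and $E$, this makes at most twenty.

A placement in $\mathscr C_p$ restricts to a placement of the core with zero defects. Conversely, a placement of the core with zero defects lies in $Q$, since its points have the forms $su_1$, $s'u_0$ and $s''u_1+s'u_2$. By Lemmas 4.1 and 4.2 it has exactly one extension in $\mathscr C_p$, which depends affinely on it.

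By Lemmas 3.1 and 3.3, $\mathscr C_p$ is affinely isomorphic to the solution set of (3.1). Theorem 2.1 gives (1) and (2). Any rational polytope can be scaled and translated into a unit cube, which gives the last assertion. ∎

**Remark 4.1.** For the Euclidean norm, take $u_1,u_2$ of unit length at an angle of $120^\circ$, and $p_i=u_i$. All weights are then equal to $1$. Taking instead $u_1=(3;0)$ and $u_2=(0;4)$ gives integer coordinates and the weights $3,4,5$.

**Corollary 4.1.** *Fix three noncollinear points in the Euclidean plane. Every nonempty polytope, rational or not, is affinely isomorphic to the optimal set of an instance having these three points as its only existing facilities.*

**Proof.** By Remark 3.1, we need to represent equations $s'=\lambda s$. Put $u=u_1+\lambda u_2$. Introduce an existing facility at $u$ and a new facility $Y$, with links from $O$ to $Y$ and from $Y$ to $u$. Give both links weight $1$ and dual vector $u/|u|$. Their flows cancel at $Y$, and their defects vanish exactly when $Y\in[O,u]$.

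Add a $2$-link from $X_s$ to $Y$, a bridge from $O$ to $X_{s'}$ with apex $Y'$, and a $1$-link from $Y'$ to $Y$. Zero defects force $Y=su$, $Y'=s'u_0$ and

$$Y-Y'=(s-s')u_1+(\lambda s-s')u_2\in\mathbb R_+u_1.$$

This is equivalent to $s'=\lambda s$. These points lie in $Q$, so the added $i$-links can be given frames as before.

Now shrink and translate the instance so that its existing facilities lie inside the given triangle. Turn each of them into a new facility, linked to the three vertices. Use as dual vectors the unit vectors pointing from its former position to the vertices. They positively span the plane, so positive weights can be chosen to restore conservation. The three defects vanish only at the former position. Thus $\mathscr C_p$ is unchanged up to affine isomorphism. ∎

Three points are necessary. If the existing facilities are collinear, orthogonal projection shows that all Euclidean optimal placements lie on their line, and Theorem 2.2 applies.

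**Corollary 4.2.** *Consider planar MF with rational data and mixed norms $|y_1|+|y_2-\lambda y_1|$, the parameters $\lambda\in[0,1]$ being part of the input. This problem has a strongly polynomial algorithm if and only if linear programming has one.*

**Proof.** The problem is a linear program, which gives one implication.

Conversely, by duality it suffices to solve $Az\le b$, $z\ge0$ with integer data. If there is a solution, Cramer's rule gives one with entries at most

$$\prod_i\Big(1+|b_i|+\sum_j|A_{ij}|\Big).$$

Scale by this number, apply Remark 3.1, and use the first two paragraphs of the preceding proof with the following data. Take $u_1=p_1=(1;0)$ and $u_2=p_2=(0;1)$ with $\lambda=0$. Take $u_0=(1;1)$ and $p_0=(\frac12;\frac12)$ with $\lambda=1$. For the direction $(1;\lambda)$, use the norm with parameter $\lambda$ and the dual vector $(1;0)$.

In each case the defect vanishes exactly on the required ray. The construction is strongly polynomial. An optimal placement either has zero defects and gives a solution, or proves that none exists. ∎

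## 5. Hardness theorems

### 5.1. Finding an optimal placement

In arbitrary dimension we restore conservation by means of distant existing facilities.

**Theorem 5.1.** *For every nonseparable family of gauges on $\mathbb R^n$, MF is LP-hard. This holds with a bounded number of existing facilities and with weights from a fixed finite set. If the gauges are polyhedral, every nonempty rational polytope is also affinely isomorphic to an optimal set.*

**Proof.** Give the core links weight $1$, and add existing facilities at $T\zeta$, $\zeta\in Z$, where $T\ge1$.

Each end of a core link at a new facility contributes some $\pm p_i$ to the net outflow there. Cancel it by links from that facility to the points $T\zeta$, with gauge $\gamma$ and dual vectors $g_\zeta$. This is possible because the $g_\zeta$ positively span $\mathbb R^n$, and only finitely many different weights are needed. The resulting $p$ is dual feasible.

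By Lemma 3.2(iv) and homogeneity, the defect of a link from $x_v$ to $T\zeta$ is at most $C|x_v|^2/T$. If (3.1) is solvable, it follows that

$$\min f\le m(p)+O(L/T).$$

On the other hand, suppose that $f(x)\le m(p)+\eta$ with $\eta\le1$. By (2.1), every core defect is at most $\eta$. Lemmas 3.3 and 3.1 then give a point violating (3.1) by $O(UL\sqrt\eta)$.

Take $\eta$ to be a small constant times $(\varepsilon/(UL))^2$, and $T$ a large constant times $L/\eta$. Compute $x$ with $f(x)\le\min f+\eta/2$. If $f(x)\le m(p)+\eta$, we obtain an $\varepsilon$-solution. Otherwise (3.1) has no solution.

If $\gamma$ is polyhedral, a sufficiently large constant $T$ makes the added defects vanish at all placements of Lemma 3.3(i). Then $\mathscr C_p$ consists exactly of those placements, and Theorem 2.1 applies. ∎

**Remark 5.1.** For a finite family of polyhedral gauges, MF with $K$ links is a linear program of size $O(K)$. For the Euclidean norm in fixed dimension, it is approximated to relative error $\varepsilon$ by one of size $O(K\log(2/\varepsilon))$ [1]. In these cases the reduction therefore has a converse.

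### 5.2. Testing a given placement

So far the dual vectors were given and the placement was hard to find. We now exchange their roles.

**Theorem 5.2.** *Let $\Gamma$ be nonseparable. From* (3.1) *and $\varepsilon$ one can construct, in time $O(L)$, an instance with $O(L)$ links, existing facilities $\{O\}\cup Z$ and weights $O(UL^2/\varepsilon)$, with the following properties. Let $\bar x$ place all new facilities at $O$.*

(1) *If* (3.1) *is solvable, then $\bar x$ is optimal.*

(2) *If $\bar x$ is optimal, then* (3.1) *has an $\varepsilon$-solution, which can be read from any dual solution.*

*If the gauges are polyhedral, bounded weights suffice, and $\bar x$ is then optimal if and only if* (3.1) *is solvable.*

**Proof.** We apply Theorem 2.1 at $\bar x$. A link from a new facility to $\zeta\in Z$, with gauge $\gamma$, must carry the flow $\omega_eg_\zeta$. Such links allow us to prescribe any supply at any new facility. A link between two facilities located at $O$ may carry any flow in $\omega_eB_e^0$.

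Fix $0<\eta\le1$, and let $T$ be a large constant times $1/\eta$. For $|\beta|\le1$, consider a link with gauge $\gamma_i$ and weight

$$T+(\beta+\eta)/\gamma_i(u_i).$$

Write its flow as $Tp_i+\varphi$, and cancel the part $Tp_i$ by supplies at its ends. By Lemma 3.2(ii),

$$\frac{(u_i,\varphi)}{\gamma_i(u_i)}\le\gamma_i^0(Tp_i+\varphi)-T\le\frac{(u_i,\varphi)}{\gamma_i(u_i)}+\frac{C|\varphi|^2}{T}. \tag{5.1}$$

Thus every admissible $\varphi$ satisfies $(u_i,\varphi)\le\beta+\eta$. Conversely, every $\varphi$ in a fixed bounded set with $(u_i,\varphi)\le\beta$ is admissible. The reversed gauge gives the same conclusions for $-u_i$.

Let $u_1^*,\dots,u_n^*$ be the basis dual to $u_1,\dots,u_n$. Let $\xi$ be one of $u_1^*$, $u_2^*$, $u_2^*-u_1^*$, and let $I$ be $[0,1]$ or $\{1\}$. A *$\xi$-channel* is a directed path of $2n+2$ of the above links, one for each vector $\pm u_i$, with

$$\beta=\max_{s\in I}\,(\pm u_i,s\xi).$$

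By conservation, $\varphi$ is the same on all its links. For $\eta=0$ the inequalities describe exactly $I\xi$; in the third case this uses $(u_0,u_2^*-u_1^*)=0$. Hence every $\varphi\in I\xi$ is admissible, and every admissible $\varphi$ is within $O(\eta)$ of $s\xi$ for some $s\in I$. Call such an $s$ the value of the channel.

For a variable with $q\ge1$ occurrences in the additive system, form a cycle of new facilities $P_1,R_1,\dots,P_q,R_q$ with:

- a $u_2^*$-channel from $P_j$ to $R_j$;
- a $(u_2^*-u_1^*)$-channel from $R_j$ to $P_{j+1}$, where $P_{q+1}=P_1$;
- a $u_1^*$-channel entering $P_j$ and another leaving $R_j$.

Use $I=\{1\}$ for the fixed variable and $I=[0,1]$ for the others. At each facility of the cycle, conservation reads

$$su_2^*=s'(u_2^*-u_1^*)+s''u_1^*,$$

up to $O(\eta)$. It holds exactly when all the channels carry one common value, and it forces their values to agree within $O(q\eta)$.

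Finally, introduce one new facility for each equation. If the $j$th occurrence of the variable is on the left of that equation, the channel leaving $R_j$ ends at this facility. If it is on the right, the channel entering $P_j$ starts there. All remaining free ends are attached to $O$. Conservation at the facility of an equation now expresses that equation.

A solution of the additive system thus gives an admissible conserved flow. Conversely, such a flow gives values satisfying the system within $O(L\eta)$. By Lemma 3.1 it suffices to take $\eta$ equal to a small constant times $\varepsilon/(UL^2)$.

For polyhedral gauges, the last term of (5.1) can be omitted for bounded $\varphi$ once $T$ is a large constant. We then take $\eta=0$. ∎

**Remark 5.2.** Let $D\subset\mathbb R^n$ be compact and convex with $0$ in its interior. Consider vector flows with prescribed supplies and capacity sets $\omega_eD$. The support function of $D$ is separable exactly when $D$ is a parallelotope, and the problem then splits into scalar flow problems. For every other $D$, the proof shows that finding a feasible flow is LP-hard. This covers the disc, and the octahedron of undirected three-commodity flow. The square gives the two-commodity case solved by Hu [12].

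### 5.3. Convex clustering and total variation

For a graph with data $a_v\in\mathbb R^2$ at its vertices and a parameter $T>0$, put

$$F(x)=\frac12\sum_v|x_v-a_v|^2+T\sum_{\{v,w\}}|x_v-x_w|,\qquad x_v\in\mathbb R^2,$$

where the second sum runs over the edges. This is the objective of convex clustering [11]. On a grid it is a total variation model for denoising an image with two channels. With one channel it can be minimized by parametric minimum cuts [10].

**Theorem 5.3.** *Minimizing $F$ is LP-hard. Moreover, a system* (3.1) *with at most $d$ rows reduces to minimizing $F$ on a square grid with $O(d^2\log^2U)$ vertices, with data and inverse accuracy polynomial in $dU/\varepsilon$.*

**Proof.** Take $u_1=(1;0)$, $u_2=(0;\frac43)$ and $p_i=u_i/|u_i|$. Use the core network, but let $O$ and $E$ move. A *tie* is a link with dual vector $0$; its defect vanishes when its ends coincide. Parallel links can be separated by inserting ties.

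Let $\nu$ be the number of vertices and let $\bar x=0$. Put

$$a_v=\bar x_v+T\Big(\sum_{e\text{ into }v}p_e-\sum_{e\text{ out of }v}p_e\Big),$$

and then add $u_1$ to $a_E$ and $-u_1$ to $a_O$. Since all defects vanish at $\bar x$,

$$F(x)-F(\bar x)=\tfrac12|x-\bar x|^2-\mu(x)+T\sum_e\delta_e(x),\qquad \mu(x)=(u_1,x_E-x_O). \tag{5.2}$$

If (3.1) is solvable, multiply a placement of Lemma 3.3(i) by $t>0$. The right side of (5.2) is then at most $C\nu t^2-t$. Its minimum is therefore at most $-2\kappa$, where $\kappa=1/(8C\nu)$.

Compute a minimizer $x$ to accuracy $\kappa$. If $F(x)-F(\bar x)>-\kappa$, the system has no solution. Otherwise (5.2) and the bound $\mu(x)\le\sqrt2\,|x-\bar x|$ give

$$|x-\bar x|\le2\sqrt2,\qquad\mu(x)\ge\kappa,\qquad\sum_e\delta_e(x)\le1/T.$$

So each core link vector is within $\theta=O(T^{-1/2})$ of its ray. The two links of any $X_s$ show that $x_E-x_O$ is within $O(\theta)$ of $\mu(x)u_1$. After translating by $-x_O$ and dividing by $\mu(x)$, Lemma 3.3(ii) gives the additive equations within $O(\nu\theta)$. A polynomially large $T$ proves the first assertion.

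To place the network in a grid, draw each facility as a horizontal path of ties. Draw each link as a vertical path consisting of that link and ties. Assign a horizontal band to each inequality. Assign a vertical strip to each variable $z_j$, one to the constant and one to the slacks. Each band has copies of $O$ and $E$ across its whole width, and a copy of $X_{z_j}$ in strip $j$. Copies in different bands are joined by vertical paths of ties.

In Lemma 3.1, each coefficient requires $O(k)$ facilities and links. Apart from $O$ and $E$, only two running sums pass from one strip to the next. Hence $O(k)$ rows per band and $O(k)$ columns per strip suffice. After refining the grid by a constant factor, every crossing is between two ties.

To remove crossings, define a *wire* to be two links with a common head and the same unit dual vector $u$. Their defects can vanish exactly when the two tails lie on a line parallel to $u$. Replace each of two crossing ties by two wires, using four pairwise independent directions in all. At each of the four resulting crossings, insert a common vertex which cuts both wires into wires of the same directions.

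Two wires of different directions force their common ends to coincide. The inserted vertices impose no further condition, because nonparallel lines meet. This replacement is a fixed planar graph of degree at most four, so it fits in a constant refinement of the grid, with ties as subdivisions. Its vertices can be placed at positions $O(1)$ for every solution. One further refinement by a factor of two makes the network an induced subgraph of a square grid with $\nu=O(d^2k^2)$ vertices.

For each unused grid vertex set $\bar x_v=Tu_1$. Treat edges between unused vertices as ties, and edges from the network to unused vertices as $1$-links. Define $a_v$ as before. All defects still vanish at $\bar x$, so (5.2) holds. For a solution multiplied by a small $t$, with the unused vertices left at $\bar x$, each added defect is $O(t^2/T)$. The bound $C\nu t^2-t$ is therefore preserved.

In the converse direction, errors add along the paths and crossings, giving $\theta=O(\nu T^{-1/2})$ for the original core links. A polynomially large $T$ again suffices. ∎

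## 6. Concluding remarks

For one new facility in the plane, a dual solution gives the optimal set as an intersection of plane cones [18]. For several facilities the analogous description remains valid, but Theorem 4.1 shows that it can conceal an arbitrary linear program. Theorem 5.2 shows that passing from a primal solution to a dual one is equally difficult. Only separable families avoid these reductions.

The hardness statements are relative to linear programming and are not unconditional lower bounds. They concern high accuracy. They do not exclude faster methods for a fixed accuracy, or for special networks such as trees.

Exact universality has been proved for all nonseparable families in the plane and for nonseparable polyhedral families in every dimension. It also holds for the $l^p$-norms, $1<p<+\infty$, in every dimension $n\ge2$, since the vectors $u_i$ and $p_i$ of Section 4 can then be taken in one coordinate plane. For general nonseparable families with $n\ge3$ we have proved the approximate reductions of Section 5; whether exact universality also holds remains open.
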